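# Order-Optimal Coded Computing for Distributed Multi-Task Learning under Random Heterogeneous Data Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed multi-task learning in which the global update depends on $m$ linear combinations of $N$ local update values, computed by $K$ workers. Its uplink is the distributed linearly separable computation problem, whose optimal load under heterogeneous placement has been known only in special cases. We prove three results, all for sufficiently long update vectors.

First, for every placement within a factor of two of a product form, the whole cut-set region is achievable up to an absolute constant factor, for every demand matrix. This determines the load region up to that factor for all maximum distance separable (MDS) demands. Independent random placement with arbitrary fixed storage probabilities has this form with probability tending to one as $N\to\infty$.

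Second, under independent random placement, an expected replication of order $\epsilon^{-2}\log(2N/(\epsilon m))$ gives total load $(1+\epsilon)m$ with high probability, when there are sufficiently many batches. Scalar linear codes can be worse by a factor of order $K/\log K$.

Third, if each worker stores at most $M$ batches and every set of $M$ batches is stored by some worker, the optimal total load for the worst demand is exactly $m-1+\max\{1,(N-m+1)/M\}$, over every finite field. All lower bounds used for optimality hold for non-linear codes.

## I. Introduction

In distributed multi-task learning (DMTL), workers compute updates from their local data batches and combine them through a central server. The updates are long, so communication often determines the cost of an iteration. Coding can reduce this cost when batches are stored at several workers [2]. In many systems, however, nobody designs the placement, and the workers have different amounts of storage.

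Cheng, Wang, Zhang and Wu [1] studied this heterogeneous setting when every worker must recover every local update. They described the scheme as a matrix decomposition and claimed optimal loads under a Hall-type condition on the placement. Full recovery is an instance of communication for omniscience [3], [4]. They also pointed out a connection to distributed linearly separable computation (LSC) [5], where only $m$ linear combinations of the updates are needed. Here the workers should be able to send much less than the full data, and the question is how much less.

For $m=1$, gradient coding answers this question [7], [8]. For $m>1$, the schemes of [5], [6] use cyclic placement. Zhang, Wan, Cheng, Shao and Caire [9] gave upper and lower bounds for arbitrary placement, which meet in some regimes. Namboodiri, Peter, Malak and Elia [10] allowed a designed placement with at most $M$ batches per worker. Over large fields and without splitting the updates, they showed that $\min\{N,m\lceil N/(m+M-1)\rceil\}$ is within a factor of three of the best worst-case linear load. Related recent work treats linear codes on three-layer networks [11], generic symmetric linear observations [12], and one linear combination with designed caches [13].

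The lower bound in [10] comes from counting the parameters of a decomposition of the demand matrix. This count can be far above the cut-set bound. We show that the cut-set bound is the right one, up to a constant, for random heterogeneous placement with many batches. The main contributions are as follows.

- We determine the entire uplink load region within an absolute constant factor, for MDS demands and all placements of near-product form (Theorem 1). The constant does not depend on the number of workers, their storage, the number of demands or the field. For DMTL, the exactly optimal downlink load is achieved at the same time (Corollary 1).
- For random placement with enough batches, we show that replication logarithmic in $N/m$ brings the total uplink load within a factor $1+\epsilon$ of $m$, the size of the answer (Theorem 2).
- We determine exactly the worst-case tradeoff between storage and communication in the problem of [10], when splitting is allowed and the number of workers is unrestricted (Theorem 3).

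Our schemes build on the following ideas. Lemma 4 and the scheme of Theorem 3 are coded caching [14], in its form for linear demands [15], with the direction of communication reversed, as in the duality for sum-networks [16]. The exchange in Lemma 5 follows multi-access caching [17], where MDS-coded caches have also been used [18]. Forming multicast groups from error-correcting codes goes back to [19], [20], and coding each bit level separately goes back to [21]. We combine these ideas with random naming of batches, weights at all scales, and a decomposition of the cut-set region.

Section II gives the model and the known bounds. Section III states the results and gives an example. Section IV proves Theorem 1, and Section V concludes. The remaining proofs are in the appendices.

*Notation.* We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $x_+=\max\{x,0\}$. For a vector $\mathbf a\in\mathbb R^K$ and $\mathcal I\subseteq[K]$, let $\mathbf a(\mathcal I)=\sum_{k\in\mathcal I}a_k$. The $k$th unit vector is $\mathbf 1_k$. For a word $w=(w_1,\dots,w_j)$ over $[K]$, let $|w|=j$ and $\mathbf a^w=\prod_\ell a_{w_\ell}$. The same notation is used for any finite array with entries in $[K]$. Entropies are in $q$-ary units.

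## II. Problem Formulations

### A. The Distributed Multi-Task Learning System

Worker $k\in[K]$ stores the batches in $\mathcal Z_k\subseteq[N]$. Let $r_k=|\mathcal Z_k|$ and $\mathcal K_n=\{k:n\in\mathcal Z_k\}$. Each stored batch $n$ yields a local update $\mathbf v_n\in\mathbb F_q^E$, known to the workers in $\mathcal K_n$. These updates are independent and uniform. If no worker stores batch $n$, we set $\mathbf v_n=\mathbf 0$.

The global update is an arbitrary, possibly non-linear, function of
$$\mathbf y_i=\sum_{n\in[N]}\mathbf F(i,n)\,\mathbf v_n,\qquad i\in[m],$$
where $1\le m\le N$. The demand matrix $\mathbf F\in\mathbb F_q^{m\times N}$ and the placement are known to all parties. We call $\mathbf F$ *MDS* if every $m$ of its columns are independent. A uniformly random matrix is MDS with probability tending to one as $q\to\infty$. The case $\mathbf F=\mathbf I_N$ is the recovery requirement of [1].

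- **Uplink process.** Worker $k$ sends $\mathbf X_k\in\mathbb F_q^{T_k}$, an arbitrary function of its local updates. In the LSC problem, the server must recover $\mathbf y=(\mathbf y_1,\dots,\mathbf y_m)$.
- **Downlink process.** In the DMTL problem, the server broadcasts a function $\mathbf X\in\mathbb F_q^T$ of the uplink messages. Every worker must recover $\mathbf y$ from $\mathbf X$ and its own updates. The downlink load is $T/E$.

Unless DMTL is specified, we consider LSC. A load vector $\mathbf L=(L_1,\dots,L_K)$ is *achievable* for $\mathbf F$ if, for every $\varepsilon>0$, some code has $T_k\le(L_k+\varepsilon)E$ for all $k$ and error probability at most $\varepsilon$. Its *total load* is $\mathbf L([K])$. Achievability for DMTL is defined in the same way.

For real $m>0$, we call $\mathbf L$ *$m$-universal* if zero-error linear codes achieve it for every matrix with at most $m$ rows. The set of such vectors is closed, closed upwards, and convex by time sharing. If the batches are divided into parts that are served separately, the load vectors add.

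For nonempty $\mathcal T\subseteq[K]$, let $N_{\mathcal T}$ be the number of batches with $\mathcal K_n=\mathcal T$. The number of batches *confined* to $\mathcal I$ is
$$N(\mathcal I)=\sum_{\emptyset\ne\mathcal T\subseteq\mathcal I}N_{\mathcal T}.$$
In *random placement*, worker $k$ stores each batch with probability $\mu_k\in(0,1)$, independently over workers and batches. With $\theta_k=-\ln(1-\mu_k)$,
$$\mathbb E N_{\mathcal T}=Ne^{-\boldsymbol\theta([K])}\prod_{k\in\mathcal T}(e^{\theta_k}-1).\tag{1}$$

### B. Existing Results

**Lemma 1 (Cut-set bound).** If $\mathbf F$ is MDS and $\mathbf L$ is achievable, then
$$\mathbf L(\mathcal I)\ge\min\{m,N(\mathcal I)\}\qquad\text{for all }\mathcal I\subseteq[K].\tag{2}$$

*Proof.* Condition on the updates of all batches not confined to $\mathcal I$. This fixes the messages of the workers outside $\mathcal I$, while $\mathbf y$ retains entropy $E\min\{m,N(\mathcal I)\}$. Apply Fano's inequality. ∎

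A *scalar linear code* sends linear combinations of whole updates. It is a decomposition $\mathbf F=\mathbf D\mathbf P$ on the stored columns, in which each row of $\mathbf P$ is supported in some $\mathcal Z_k$. The next bound is a simple form of the counting argument of [10].

**Lemma 2 (Counting bound).** Let $q\ge K$ and $r_k\le M$ for all $k$. For all but a fraction $1/q$ of the matrices $\mathbf F$, every scalar linear code has total load at least $mN([K])/(m+M+1)$.

*Proof.* There are at most $(Kq^M)^Sq^{mS}\le q^{S(m+M+1)}$ products $\mathbf D\mathbf P$ with at most $S$ transmissions. Take the largest integer $S$ with $S(m+M+1)<mN([K])$. ∎

Our schemes split each update into $P$ packets and decompose $\mathbf F\otimes\mathbf I_P$. This matrix still has only $mN$ parameters, so the count no longer applies.

## III. Main Results

### A. Optimality Results

**Condition 1.** There are $A>0$ and $\theta_1,\dots,\theta_K>0$ such that, for every nonempty $\mathcal T\subseteq[K]$,
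$$\frac A2\prod_{k\in\mathcal T}(e^{\theta_k}-1)\ \le\ N_{\mathcal T}\ \le\ A\prod_{k\in\mathcal T}(e^{\theta_k}-1).$$

For random placement, take $A=\frac32Ne^{-\boldsymbol\theta([K])}$ and let $\pi=\prod_k\min\{\mu_k,1-\mu_k\}$. By (1) and the Chernoff bound, Condition 1 fails with probability at most $2^{K+1}e^{-N\pi/32}$. This tends to zero as $N\to\infty$ for any fixed storage probabilities. The number of batches needed is at least exponential in $K$.

**Theorem 1 (Load region within a constant factor).** Suppose that Condition 1 holds. If $\mathbf L$ satisfies (2), then $3300\,\mathbf L$ is $m$-universal. Consequently, for every MDS demand, the achievable region $\mathcal R$ and the region $\mathcal C$ defined by (2) satisfy
$$3300\,\mathcal C\subseteq\mathcal R\subseteq\mathcal C.$$

The guarantee holds for each worker separately. It therefore covers the total load, the maximum load and every weighted sum of loads. The constant has not been optimized.

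**Corollary 1 (Uplink and downlink).** Suppose that Condition 1 holds, $K\ge2$ and $\mathbf F$ is MDS. Let
$$\lambda=\min\Big\{m,\ \max_k\big(N([K])-r_k\big)\Big\}.$$
Every achievable DMTL load tuple has downlink load at least $\lambda$ and satisfies (2) for all $\mathcal I\ne[K]$. Conversely, if $\mathbf L\ge\mathbf 0$ satisfies these inequalities, then uplink loads $3300\,\mathbf L$ and downlink load $\lambda$ are simultaneously achievable.

With more replication, the factor in the total load tends to one. Condition 1 is not needed for this.

**Theorem 2 (Total load close to $m$).** Consider random placement. For $0<\epsilon\le1$, let
$$t=8\big(\lceil4/\epsilon\rceil+1\big)^2\Big\lceil\ln\frac{16N}{\epsilon m}\Big\rceil .$$
Suppose that some set $\mathcal J$ of workers satisfies $\sum_{k\in\mathcal J}\mu_k\ge2t$ and $|\mathcal J|^t\le\epsilon m$. Then, with probability at least $1-\exp(-\epsilon^2m^2/(15N))$, there is an $m$-universal vector with total load at most $(1+\epsilon)m$.

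For fixed $\epsilon$ and $m/N$, the number $t$ is constant, so the number of batches required is polynomial in $|\mathcal J|$.

**Remark 1 (Gain over scalar codes).** Fix a small rational $\mu>0$. Take $\mu_k=\mu$, $m=\mu N$, $\epsilon=1$ and $K=\lceil2t/\mu\rceil$, so that $K$ has order $\mu^{-1}\ln(1/\mu)$. Let $N\to\infty$. With high probability, $N([K])\ge N/2$ and $r_k\le2m-1$ for all $k$. For $q\ge K$, Lemma 2 then gives scalar load at least $N/6$ for most demands, whereas Theorem 2 gives $2\mu N$. The ratio is at least $1/(12\mu)$, which has order $K/\log K$. It could not exceed $K$, since a full-rank demand needs load $m$ and $Km$ is always achievable by a scalar code.

When there are many workers, the worst-case load can be found exactly.

**Theorem 3 (Exact tradeoff).** Let $1\le m,M\le N$. Suppose that $r_k\le M$ for all $k$ and that every set of $M$ batches is stored by some worker. Over every finite field, the maximum over $\mathbf F\in\mathbb F_q^{m\times N}$ of the optimal total load is
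$$m-1+\max\Big\{1,\ \frac{N-m+1}{M}\Big\}.\tag{3}$$
No placement that stores every batch and has $r_k\le M$ achieves a smaller worst-case load, even if it depends on $\mathbf F$. Moreover, for every $\mathbf F$ of rank $m$ with no zero column, (3) is within a factor of two of the optimum.

### B. Numerical Results

The table compares (3) with the scalar results in the setting of Theorem 3. The counting bound assumes $q\ge K$.

| $N$ | $m=M$ | Scalar scheme [10] | Scalar lower bound (Lemma 2) | Optimal load (3) |
|---|---|---|---|---|
| $10^2$ | $10$ | $60$ | $47.6$ | $18.1$ |
| $10^4$ | $10^2$ | $5100$ | $4975.1$ | $198.01$ |
| $10^6$ | $10^3$ | $501000$ | $499750.1$ | $1998.001$ |

For $m=M=\sqrt N$, splitting reduces the load from about $N/2$ to about $2\sqrt N$. The price is a large number of workers and packets: the placement has at least $\binom NM$ workers, and the scheme uses $\binom{N-m}{M-1}$ packets.

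### C. An Example of the Proposed Scheme

Let $N=4$, $m=M=2$, and
$$\mathbf y_1=\mathbf v_1+a\mathbf v_3+b\mathbf v_4,\qquad \mathbf y_2=\mathbf v_2+c\mathbf v_3+d\mathbf v_4 .$$
Split each $\mathbf v_n$ into halves $\mathbf v_{n,1},\mathbf v_{n,2}$. The workers send the following packets.

| Stored batches | Packet sent |
|---|---|
| $\{3,4\}$ | $\boldsymbol\sigma=\mathbf v_{3,2}+\mathbf v_{4,1}$ |
| $\{1,3\}$ | $\mathbf v_{1,1}+a\mathbf v_{3,1}-b\mathbf v_{3,2}$ |
| $\{1,4\}$ | $\mathbf v_{1,2}+b\mathbf v_{4,2}-a\mathbf v_{4,1}$ |
| $\{2,3\}$ | $\mathbf v_{2,1}+c\mathbf v_{3,1}-d\mathbf v_{3,2}$ |
| $\{2,4\}$ | $\mathbf v_{2,2}+d\mathbf v_{4,2}-c\mathbf v_{4,1}$ |

Adding $b\boldsymbol\sigma$, $a\boldsymbol\sigma$, $d\boldsymbol\sigma$ and $c\boldsymbol\sigma$ to the last four packets gives both halves of $\mathbf y_1$ and $\mathbf y_2$. The load is $5/2$. For MDS demands, a scalar code needs load $3$: two transmissions would have to lie in the row space of $\mathbf F$, whose nonzero vectors have weight at least three.

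The packet $\boldsymbol\sigma$ lets the second worker replace $\mathbf v_{4,1}$, which it lacks, by $-\mathbf v_{3,2}$, which it has. The same exchange serves every demand. The general scheme arranges many such exchanges.

## IV. Proof of Theorem 1

### A. A Two-Step Uplink

A vector $\mathbf a\in\mathbb R_{\ge0}^K$ *covers* batch $n$ if $\mathbf a(\mathcal K_n)\ge1$. The first lemma is the gradient coding construction of [7], [8], with unequal loads.

**Lemma 3.** For every $\varepsilon>0$ there is a length $B$, depending only on $\varepsilon,K,q$, with the following property. Suppose that each batch $n$ covered by $\mathbf a$ supplies a vector $\mathbf u_n\in\mathbb F_q^B$, known to the workers in $\mathcal K_n$. Then a linear code delivers $\sum_n\mathbf u_n$ to the server, with worker $k$ sending at most $(a_k+\varepsilon)B$ symbols.

*Proof.* Choose integers $Q\ge1/\varepsilon$ and $f$ with $q^f\ge KQ$. Let $B=Qf$ and regard $\mathbf u_n$ as an element of $\mathbb F_{q^f}^Q$. Take a Vandermonde matrix $(\mathbf D_1\ \cdots\ \mathbf D_K)$ with $Q$ rows and distinct evaluation points, where $\mathbf D_k$ has $\lceil Q\min\{a_k,1\}\rceil$ columns.

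For a covered batch $n$, the blocks indexed by $\mathcal K_n$ have at least $Q$ columns in total. Hence we can write $\mathbf u_n=\sum_{k\in\mathcal K_n}\mathbf D_k\mathbf u_{n,k}$, with each $\mathbf u_{n,k}$ a fixed linear function of $\mathbf u_n$. Worker $k$ sends $\sum_{n}\mathbf u_{n,k}$, summed over its covered batches. The server multiplies by $\mathbf D_k$ and adds. ∎

Now split each update into packets $\mathbf v_{n,h}$, $h\in[P]$.

**Lemma 4.** Partition the pairs $(n,h)$, with $n$ stored, into groups. Suppose that there are vectors $\mathbf a_h$ for the indices $h$ and $\mathbf b_G$ for the groups $G$ such that:

1. $\mathbf b_G$ covers every batch that appears in $G$;
2. if $(n,h)$ and $(n',h')$ are different pairs in one group, then $\mathbf a_h$ covers $n'$.

Then $\frac1P\big(m\sum_h\mathbf a_h+\sum_G\mathbf b_G\big)$ is $m$-universal.

*Proof.* First use Lemma 3 with $\mathbf b_G$ to deliver $\boldsymbol\sigma_G=\sum_{(n,h)\in G}\mathbf v_{n,h}$ for every group. Let $G(n,h)$ be the group containing $(n,h)$. Packet $h$ of $\mathbf y_i$ equals
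$$\sum_n\mathbf F(i,n)\,\boldsymbol\sigma_{G(n,h)}\ -\ \sum_n\mathbf F(i,n)\sum_{(n',h')\in G(n,h)\setminus\{(n,h)\}}\mathbf v_{n',h'},$$
where $n$ ranges over stored batches. The server knows the first term. The second is a linear combination of packets of batches covered by $\mathbf a_h$, so Lemma 3 delivers it with $\mathbf a_h$. Do this for every $i$ and $h$, and let $\varepsilon\to0$. ∎

### B. Names and Templates

We construct the groups by giving each batch names spelled with workers that store it.

Fix a probability vector $\mathbf p$ on $[K]$ and numbers $c_1,\dots,c_J\ge0$. A *naming* consists of numbers $x_{n,w}\ge0$, for words $w$ of length $1$ to $J$ with all letters in $\mathcal K_n$, such that
$$\sum_wx_{n,w}\le1\quad\text{for each }n,\qquad \sum_nx_{n,w}\le c_{|w|}\,\mathbf p^w\quad\text{for each }w.$$
Its *remainder* is $\xi=\sum_n(1-\sum_wx_{n,w})$, summed over stored batches.

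A *template* consists of:

- a finite set $\mathcal S$ of slots;
- a random sequence $z=(z_1,\dots,z_J)$ of distinct slots;
- for each outcome $z$, a function $\alpha_z:\mathcal S\to\mathbb R_{\ge0}$ that vanishes at $z_1,\dots,z_J$;
- a function $\beta:\mathcal S\to\mathbb R_{\ge0}$.

For every $j$ with $c_j>0$, we require the following.

- **(T1)** Every outcome satisfies $\sum_{\ell\le j}\beta(z_\ell)\ge1$.
- **(T2)** The prefix $(z_1,\dots,z_j)$ is uniform on a set $\mathcal P_j$.
- **(T3)** The set $\mathcal P_j$ has a coloring with $\chi_j$ colors such that $\sum_{\ell\le j}\alpha_z(z'_\ell)\ge1$ whenever $z,z'$ have different length-$j$ prefixes of the same color.

Write $\|\cdot\|$ for the sum of a function over $\mathcal S$.

**Lemma 5.** Given a naming and a template, there is $\boldsymbol\xi\ge\mathbf 0$ with $\boldsymbol\xi([K])=\xi$ such that the following vector is $m$-universal:
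$$\Big(m\,\mathbb E\|\alpha_z\|+\|\beta\|\sum_{j:c_j>0}\frac{c_j\chi_j}{|\mathcal P_j|}\Big)\mathbf p+\boldsymbol\xi .$$

*Proof.* Let $P\to\infty$. All $O(1)$ terms below come from rounding and are independent of $P$.

*Labels.* Give each index $h\in[P]$ a label $(U,z)$, where $U:\mathcal S\to[K]$. Use each label $P\,\mathbf p^U\Pr(z)+O(1)$ times. For an index with label $(U,z)$, put
$$\mathbf a_h=\sum_{s\in\mathcal S}\alpha_z(s)\mathbf 1_{U(s)}.$$
Then $P^{-1}\sum_h\mathbf a_h\to\mathbb E\|\alpha_z\|\,\mathbf p$.

For each batch $n$ and each label, give the name $w$ to a fraction $x_{n,w}$, rounded down, of the pairs $(n,h)$ with that label. Each unnamed pair forms its own group and is sent by a fixed worker that stores the batch. In the limit, these pairs contribute $\boldsymbol\xi$.

*Keys.* Consider a pair with label $(U,z)$ and name $w$ of length $j$. Let $W$ be obtained from $U$ by writing $w_\ell$ into slot $z_\ell$ for every $\ell\le j$. The *key* of the pair is $(j,W,\zeta)$, where $\zeta=(z_1,\dots,z_j)$.

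The key determines $w$, and it determines $U$ outside $\zeta$. By (T2), the number of pairs with this key is at most
$$\frac{P}{|\mathcal P_j|}\Big(\prod_{s\notin\zeta}p_{W(s)}\Big)\sum_nx_{n,w}+O(1)\ \le\ \frac{Pc_j\,\mathbf p^W}{|\mathcal P_j|}+O(1).\tag{4}$$
This bound does not depend on $\zeta$.

*Groups.* Fix $j$, $W$ and a color. Form groups by repeatedly taking one unused pair from each key $(j,W,\zeta)$ of that color that is not yet exhausted. The number of groups is bounded by the right side of (4). For each of them, put
$$\mathbf b_G=\sum_{s\in\mathcal S}\beta(s)\mathbf 1_{W(s)}.$$
For each member of the group, the entries of $W$ in its prefix are workers that store its batch. By (T1), the first hypothesis of Lemma 4 holds.

Next take different members $(n,h)$ and $(n',h')$, with labels $(U,z)$ and $(U',z')$. Their prefixes are different and have the same color. Let $\ell\le j$. If $\alpha_z(z'_\ell)>0$, then $z'_\ell$ is not a slot of $z$, so
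$$U(z'_\ell)=W(z'_\ell)\in\mathcal K_{n'}.$$
Therefore $\mathbf a_h(\mathcal K_{n'})\ge\sum_{\ell\le j}\alpha_z(z'_\ell)\ge1$ by (T3). This is the second hypothesis.

Finally, $\sum_W\mathbf p^W\sum_s\beta(s)\mathbf 1_{W(s)}=\|\beta\|\mathbf p$. Sum (4) over $j$, $W$ and the colors, with weights $\mathbf b_G$, and apply Lemma 4. ∎

### C. A Multilevel Template

The next result needs only an upper bound on the numbers $N_{\mathcal T}$.

**Proposition 1.** Let $m,\Delta,\theta_1,\dots,\theta_K$ be positive reals. Suppose that
$$N_{\mathcal T}\le me^{-\Delta}\prod_{k\in\mathcal T}(e^{\theta_k}-1)$$
for every nonempty $\mathcal T$. Then $600\,m\boldsymbol\theta/\Delta$ is $m$-universal.

*Proof.* Let $\Theta=\boldsymbol\theta([K])$ and $\mathbf p=\boldsymbol\theta/\Theta$.

*Naming.* Expanding the exponentials shows that the sum of $\boldsymbol\theta^w/|w|!$ over words whose set of letters is exactly $\mathcal T$ equals $\prod_{k\in\mathcal T}(e^{\theta_k}-1)$. For words whose set of letters is exactly $\mathcal K_n$, set
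$$x_{n,w}=\frac{\boldsymbol\theta^w/|w|!}{\prod_{k\in\mathcal K_n}(e^{\theta_k}-1)},$$
and set $x_{n,w}=0$ otherwise. Then $\sum_wx_{n,w}=1$ for every stored batch. The hypothesis gives $\sum_nx_{n,w}\le c_{|w|}\mathbf p^w$, where
$$c_j=me^{-\Delta}\Theta^j/j!.$$

If $8\Theta<1+\Delta$, let worker $w_1$ send a fraction $x_{n,w}$ of $\mathbf v_n$ uncoded. The load of worker $k$ is at most
$$p_k\sum_{j\ge1}c_j\le m\theta_ke^{\Theta-\Delta}\le m\theta_ke^{(1-7\Delta)/8}\le m\theta_k/\Delta .$$
We may therefore assume that $8\Theta\ge1+\Delta$. Keep only names of length at most $J$. The remainder tends to zero as $J\to\infty$, and all bounds below are uniform in $J$.

*Slots.* For $\ell\in[J]$, let $d_\ell$ be the least nonnegative integer with $2^{d_\ell}\ge4\Theta/(\ell+\Delta)$. Then
$$2^{d_\ell}\le\frac{8\Theta}{\ell+\Delta}\qquad\text{if }d_\ell\ge1\text{ or }\ell=1.\tag{5}$$
The slots form $J$ disjoint rows, where row $\ell$ is a copy of $\{0,1\}^{d_\ell}$. Choose $z_\ell$ uniformly from row $\ell$, independently over $\ell$. Let $\beta$ be the indicator of row 1. Conditions (T1) and (T2) hold, and
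$$\|\beta\|\le\frac{8\Theta}{1+\Delta},\qquad |\mathcal P_j|\ge\frac{(4\Theta)^j}{\prod_{\ell\le j}(\ell+\Delta)}.\tag{6}$$

*Weights.* Let $\delta_i=\frac1{36}(2/3)^{i-1}$ for $i\ge1$. If a slot $s$ in row $\ell$ first differs from $z_\ell$ at bit $i$, put
$$\alpha_z(s)=\frac1{\delta_i(\ell+\Delta)}.$$
Put $\alpha_z(z_\ell)=0$. Row $\ell$ has $2^{d_\ell-i}$ slots with first difference at bit $i$, and $\sum_{i\ge1}2^{-i}/\delta_i=72$. Rows with $d_\ell=0$ contribute nothing. By (5),
$$\|\alpha_z\|\le72\sum_{\ell\ge1}\frac{8\Theta}{(\ell+\Delta)^2}\le\frac{576\,\Theta}{\Delta}.\tag{7}$$

*Colors.* Fix $j$. The $i$th *layer* of a prefix lists the $i$th bits of those $z_\ell$ with $\ell\le j$ and $d_\ell\ge i$. It is a binary vector of some fixed length at most $j$.

Color the possible $i$th layers greedily, so that different vectors of the same color have Hamming distance greater than $\delta_i(j+\Delta)$. The number of colors needed is at most the size of a Hamming ball, and hence at most
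$$\sum_{a\le\delta_i(j+\Delta)}\binom ja\ \le\ \delta_i^{-\delta_i(j+\Delta)}(1+\delta_i)^j\ \le\ (e/\delta_i)^{\delta_i(j+\Delta)}.$$
The color of a prefix is the list of the colors of its layers. Since
$$\sum_{i\ge1}\delta_i\ln\frac e{\delta_i}=\frac{3\ln(36e)+6\ln(3/2)}{36}<0.45<\ln1.6,$$
we obtain
$$\chi_j\le1.6^{\,j+\Delta}.\tag{8}$$

To verify (T3), take different prefixes of the same color, and let $i$ be the first layer in which they differ. More than $\delta_i(j+\Delta)$ rows $\ell\le j$ differ in that layer. In each of these rows, bit $i$ is the first difference, so
$$\alpha_z(z'_\ell)=\frac1{\delta_i(\ell+\Delta)}\ge\frac1{\delta_i(j+\Delta)}.$$
The sum of these weights is at least one, as required.

*Load.* By (6), (8) and the negative binomial series,
$$\sum_j\frac{c_j\chi_j}{|\mathcal P_j|}\le m\Big(\frac{1.6}e\Big)^{\Delta}\sum_{j\ge0}\frac{\prod_{\ell\le j}(\ell+\Delta)}{j!}\,0.4^j=\frac{m}{0.6}\Big(\frac{1.6}{0.6\,e}\Big)^{\Delta}\le\frac{5m}3 .$$
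With (6) and (7), Lemma 5 gives a load of at most $(576+14)\,m\boldsymbol\theta/\Delta$ plus the remainder. Let $J\to\infty$. ∎

### D. Reaching the Whole Cut-Set Region

Let $\mathbf L$ satisfy (2), and put $\mathbf R=2\mathbf L$. Condition 1 gives, for every $\mathcal I$,
$$N(\mathcal I)\le A(e^{\boldsymbol\theta(\mathcal I)}-1),\qquad \mathbf R(\mathcal I)\ge\min\{m,\ A(e^{\boldsymbol\theta(\mathcal I)}-1)\}.\tag{9}$$
We show that $1631\,\mathbf R$ is $m$-universal, which proves the theorem.

*Step 1: Workers with large loads.* Consider the workers with $R_k\ge m/40$. Assign every batch stored by at least one of them to one such worker. Each sends the $m$ partial sums for its assigned batches, at load $m\le40R_k$.

Remove these workers and batches. Condition 1 and (9) still hold for the remaining system, with the same $A$. If no worker remains, we are done. Otherwise we may assume that
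$$R_k<m/40\qquad\text{for all }k.$$

*Step 2: The case $A\ge m/e$.* Applied to singletons, (9) gives $R_k\ge A(e^{\theta_k}-1)\ge A\theta_k$. Apply Proposition 1 with $\Delta=1$ and with $eA\ge m$ in place of $m$. Worker $k$ has load $600eA\theta_k\le1631R_k$.

*Step 3: The case $A<m/e$.* Order the workers so that $g_k=R_k/\theta_k$ is non-increasing, and set $g_{K+1}=0$. For $j\in[0:K]$, define
$$\Delta_j=\ln(m/A)-\sum_{k>j}\theta_k .$$
These numbers increase with $j$, and $\Delta_K>0$. Let $j_0$ be the least index with $\Delta_{j_0}>0$.

For $\mathcal I\subseteq[j_0+1:K]$, we have $Ae^{\boldsymbol\theta(\mathcal I)}<m$. Thus (9) gives $\mathbf R(\mathcal I)\ge N(\mathcal I)$. By the fractional form of Hall's theorem, the batches confined to $[j_0+1:K]$ can be divided among the workers that store them, with worker $k$ receiving at most $R_k$. They can therefore be sent uncoded at load $\mathbf R$. If $j_0=0$, this finishes the proof.

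Suppose that $j_0\ge1$, and fix $j\in[j_0:K]$. For nonempty $\mathcal T\subseteq[j]$, the number of batches with $\mathcal K_n\cap[j]=\mathcal T$ is at most
$$Ae^{\sum_{k>j}\theta_k}\prod_{k\in\mathcal T}(e^{\theta_k}-1)=me^{-\Delta_j}\prod_{k\in\mathcal T}(e^{\theta_k}-1).$$
Proposition 1, applied to the first $j$ workers, serves all batches stored by any of them. All other stored batches are confined to $[j_0+1:K]$. Hence the vector
$$\mathbf R+\frac{600m}{\Delta_j}\sum_{k\le j}\theta_k\mathbf 1_k\tag{10}$$
is $m$-universal.

We time-share the vectors (10) with weights $\Delta_j(g_j-g_{j+1})/Z$, where summation by parts gives
$$Z=\sum_{j=j_0}^K\Delta_j(g_j-g_{j+1})=\Delta_{j_0}g_{j_0}+\sum_{j>j_0}R_j .$$
Since $\Delta_{j_0-1}\le0$, inequality (9) implies $\sum_{j\ge j_0}R_j\ge m-A$. Therefore
$$Z\ge m-A-R_{j_0}>\Big(1-\frac1e-\frac1{40}\Big)m>0.6\,m .$$
After time sharing, the load of worker $k$ is
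$$R_k+\frac{600m\theta_k}{Z}\sum_{j\ge\max\{k,j_0\}}(g_j-g_{j+1})\ \le\ R_k+1000\,\theta_kg_k=1001R_k .$$
Together with Lemma 1, this proves Theorem 1. ∎

## V. Conclusion

For near-product placements, which include random heterogeneous placement with many batches, the cut-set bound determines the load region for MDS demands up to an absolute constant. The parameter count that limits scalar codes does not limit codes for long updates. With enough replication and batches, the total load approaches the size of the answer. When every set of $M$ batches is stored by some worker, the worst-case load is exactly (3).

The constant in Theorem 1 and the number of packets are large. We have not determined the exact region under Condition 1, and we make no optimality claim for arbitrary placements.

## Appendix A: Proof of Corollary 1

For $\mathcal I\ne[K]$, choose a worker outside $\mathcal I$. Its updates are among those fixed in the proof of Lemma 1, so that proof gives (2). Given the updates of worker $k$, the entropy of $\mathbf y$ is $E\min\{m,N([K])-r_k\}$. Fano's inequality gives the downlink bound.

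For achievability, note that $N([K])-r_k=N([K]\setminus\{k\})$. If $\lambda=m$, some proper subset $\mathcal I$ has $\mathbf L(\mathcal I)\ge m$. Then (2) also holds for $[K]$. The server recovers $\mathbf y$ by Theorem 1 and broadcasts it.

If $\lambda<m$, then $\mathbf L(\mathcal I)\ge N(\mathcal I)$ for all proper subsets. We use the standard linear code for omniscience [3], [4]. Split each update into $P$ packets over an extension field. Worker $k$ sends $\lceil L_kP\rceil$ linear combinations of its packets, and the server broadcasts $\lambda P$ linear combinations of what it receives. Treat all coefficients as indeterminates.

Fix a worker $j$. Take any set of packets that it lacks, and let $\mathcal I$ be the set of workers that know at least one of them. Then $j\notin\mathcal I$, and the set has at most $PN(\mathcal I)\le\sum_{k\in\mathcal I}\lceil L_kP\rceil$ packets. By Hall's theorem, the missing packets can be matched to distinct transmissions of workers that know them.

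There are at most $\lambda P$ missing packets. So some choice of coefficients delivers each of them uncoded to worker $j$. A corresponding decoding minor is therefore a nonzero polynomial. Over a large enough extension field, the product of these polynomials over $j$ is nonzero at some point. With these coefficients, every worker recovers all updates. Let $P\to\infty$. ∎

## Appendix B: Proof of Theorem 2

Put
$$b=\lceil4/\epsilon\rceil,\qquad u=\Big\lceil\ln\frac{16N}{\epsilon m}\Big\rceil,\qquad d=(b+1)u,$$
so that $t=8d^2/u$. Let $\Theta=\sum_{k\in\mathcal J}\theta_k\ge2t$. Set $p_k=\theta_k/\Theta$ on $\mathcal J$ and $p_k=0$ elsewhere.

*Naming.* The placement on $\mathcal J$ can be generated as follows. Each batch independently draws a Poisson number of letters, with mean $\Theta$. The letters are independent with law $\mathbf p$, and the batch is stored by the workers that appear. If it draws at least $t$ letters, let its name be the first $t$.

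Let $Y_w$ count the batches named $w\in\mathcal J^t$, and put $\nu_w=N\mathbf p^w$. For such a batch, set $x_{n,w}=\min\{1,2\nu_w/Y_w\}$. This is a naming with $J=t$, $c_t=2N$ and all other $c_j=0$. Its remainder is at most
$$\xi'=N-\sum_w\min\{Y_w,2\nu_w\}.$$

A batch draws fewer than $t$ letters with probability at most $e^{-t/4}\le e^{-u}$, by the Poisson Chernoff bound. Each $Y_w$ is binomial with mean and variance at most $\nu_w$. Since $(x-\nu)_+\le x^2/(4\nu)$ for $\nu>0$,
$$\mathbb E(Y_w-2\nu_w)_+\le\frac{\operatorname{Var}Y_w}{4\nu_w}\le\frac14 .$$
Thus
$$\mathbb E\xi'\le Ne^{-u}+\frac{|\mathcal J|^t}4\le\frac{5\epsilon m}{16}.$$
Changing the draw of one batch changes $\xi'$ by at most one. The bounded differences inequality [22] gives $\Pr(\xi'>\mathbb E\xi'+x)\le e^{-2x^2/N}$. Taking $x=3\epsilon m/16$, we have $\xi'\le\epsilon m/2$ with the probability stated in the theorem.

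*Template.* Let $\mathcal S=[t+d]$, and let $z$ list a uniformly random $t$-subset in increasing order. Write $\bar z$ for its complement. Put $\beta=1/t$ on all slots and $\alpha_z=1/(bu)$ on $\bar z$. Conditions (T1) and (T2) hold, and
$$\|\beta\|\le2,\qquad \|\alpha_z\|=1+\frac1b\le1+\frac\epsilon4 .$$

Say that $z$ and $z'$ conflict if $|\bar z\cap\bar z'|\ge u$. For fixed $z$, the fraction of outcomes that conflict with it, including $z$ itself, is at most
$$\binom du\Big(\frac d{t+d}\Big)^u\le\Big(\frac{ed^2}{ut}\Big)^u=\Big(\frac e8\Big)^u\le e^{-u}.$$
Greedy coloring separates all distinct conflicting outcomes with $\chi_t\le e^{-u}|\mathcal P_t|$ colors. If $z$ and $z'$ do not conflict, more than $d-u=bu$ slots of $z'$ lie in $\bar z$. This proves (T3).

Lemma 5 gives a total load of at most
$$\Big(1+\frac\epsilon4\Big)m+4Ne^{-u}+\frac{\epsilon m}2\le(1+\epsilon)m .\qquad∎$$

## Appendix C: Proof of Theorem 3

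*Achievability.* If $M>N-m+1$, use only $N-m+1$ batches per transmission. We may thus assume that $M\le N-m+1$. By enlarging the row space if necessary, we may also assume that $\mathbf F$ has rank $m$. After row operations and relabeling of the batches, the demands are
$$\mathbf y_i=\mathbf v_i+\sum_{n\in\mathcal D}\mathbf C(i,n)\mathbf v_n,\qquad i\in[m],\qquad \mathcal D=[m+1:N].$$
Split every update into packets indexed by the $(M-1)$-subsets $\mathcal U$ of $\mathcal D$.

For each $M$-subset $\mathcal W\subseteq\mathcal D$, a worker storing $\mathcal W$ sends
$$\boldsymbol\sigma_{\mathcal W}=\sum_{n\in\mathcal W}\mathbf v_{n,\mathcal W\setminus\{n\}} .$$
For each $i\in[m]$ and each $\mathcal U$, consider the packet
$$\mathbf y_{i,\mathcal U}-\sum_{n\in\mathcal D\setminus\mathcal U}\mathbf C(i,n)\,\boldsymbol\sigma_{\mathcal U\cup\{n\}} .$$
Every term $\mathbf v_{n,\mathcal U}$ with $n\in\mathcal D\setminus\mathcal U$ cancels. What remains depends only on the $M$ batches in $\mathcal U\cup\{i\}$, so one worker can send it. The server adds the known terms and obtains $\mathbf y_{i,\mathcal U}$. The total load is
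$$m+\binom{N-m}{M}\Big/\binom{N-m}{M-1}=m-1+\frac{N-m+1}{M}.$$

*Converse.* Consider any placement that stores every batch and has $r_k\le M$. Demand $\mathbf v_1,\dots,\mathbf v_{m-1}$ and $\sum_{n\ge m}\mathbf v_n$. Let $\mathcal A=[m-1]$, and define
$$\gamma_k=H(\mathbf X_k\mid\mathbf X_1,\dots,\mathbf X_{k-1},\mathbf v_{\mathcal A}).$$
Below, $o(1)$ tends to zero with the error probability. The chain rule and Fano's inequality give
$$\sum_kT_k\ \ge\ I(\mathbf X_{[K]};\mathbf v_{\mathcal A})+\sum_k\gamma_k\ \ge\ (m-1-o(1))E+\sum_k\gamma_k .\tag{11}$$

For $n\ge m$, the update $\mathbf v_n$ can be decoded from the messages and all other updates. Given those updates, the messages of workers outside $\mathcal K_n$ are fixed. Since conditioning reduces entropy,
$$(1-o(1))E\ \le\ \sum_kH(\mathbf X_k\mid\mathbf X_1,\dots,\mathbf X_{k-1},\mathbf v_{[N]\setminus\{n\}})\ \le\ \sum_{k\in\mathcal K_n}\gamma_k .\tag{12}$$
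Sum (12) over the $N-m+1$ values of $n$. Each worker appears at most $M$ times. Using also a single instance of (12), we obtain
$$\sum_k\gamma_k\ge(1-o(1))E\max\Big\{1,\frac{N-m+1}M\Big\}.$$
Substitution in (11) proves (3). The demand used here is the same for all placements, so the bound also holds when the placement depends on the demand.

Finally, let $\mathbf F$ have rank $m$ and no zero column. Its total load is at least $m$. Inequality (12), with $\mathcal A=\emptyset$, holds for every $n\in[N]$, so the load is also at least $N/M$. The value (3) is at most $m+N/M$, which proves the factor of two. ∎
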